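# Order-Optimal Robustness of All-Pay Network Pricing against a Misbehaving User

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misbehaving user is willing to pay $\theta$ for each unit of utility that the benign users lose. On one link, the price-anticipating Kelly mechanism is known to keep a fraction $\min\{3/4,1/(1+\theta)\}$ of the maximum utility against him. We determine, up to constant factors, the best fraction that an all-pay mechanism can keep on networks with $m$ links. The benign users have fixed routes and concave utilities that are private and independent. The single misbehaving user knows their distributions but not the draws, and may use any routes and any number of identities. For all $\theta\ge1$ and $m\ge2$ the answer is

$$\Theta\!\left(\frac{1}{\theta+\sqrt{\theta\log m}}\right).$$

A smoothed Kelly mechanism attains this fraction at every Bayes–Nash equilibrium without knowing $\theta$ or the distributions. The bound also holds in the limit for approximate equilibria, which always exist. In the worst case, no all-pay mechanism with arbitrary messages and no truthful mechanism does better by more than a constant factor. Thus no such mechanism keeps a constant fraction on all networks. Yet for $\theta\ge\log m$, every network can be made as robust as a single link, up to a constant factor.

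## I. Introduction

Pricing lets a network share bandwidth among users whose needs it cannot observe. In the Kelly mechanism [1], [2], every user pays a bid and receives a share of a link in proportion to it. The mechanism is *all-pay*, because the bid is spent whatever the outcome. Johari and Tsitsiklis [3] proved that price-anticipating users keep $3/4$ of the maximum utility at a pure equilibrium. They extended this bound to every network by holding one auction per link.

Pricing is also a defence against denial of service that needs no classification of traffic. Vulimiri *et al.* [4] and Xu *et al.* [5] measure this defence against a misbehaving user with a *willingness factor* $\theta$. On one link, the benign users keep a fraction $\min\{3/4,1/(1+\theta)\}$. Xu *et al.* refine this bound for finite populations. They also show, for linear utilities, that the attack never lowers the operator's revenue, and they study differential pricing as a countermeasure.

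The link-by-link extension of [3] does not preserve this robustness. A benign user must pay on every link of his route, while the attacker needs to win only one. The alternative is to take one bid per route and allocate by proportional fairness, but this can be arbitrarily inefficient even without an attacker [6]. We therefore ask: *how much utility can the best pricing mechanism protect on a general network?*

Our results concern fixed routes, independent private utilities, and one misbehaving user who does not observe the draws.

- For $\theta\ge1$, no all-pay or truthful mechanism guarantees more than $O\big(1/(\theta+\sqrt{\theta\log m})\big)$ of the maximum utility. This holds even if the operator knows $\theta$ and selects the equilibrium.
- We construct an all-pay mechanism that guarantees $\Omega\big(1/(1+\theta+\sqrt{(1+\theta)\log m})\big)$ for every $\theta\ge0$ and any number of users. Link-by-link pricing guarantees at most $4/(\theta m)$.
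- For this mechanism, we bound the maximum utility in terms of the realized utility and the operator's revenue. This bound does not require the attacker to be rational.

Section II gives the model. Section III presents the limits of pricing, and Section IV presents the mechanism that meets them. Section V reviews related work and Section VI concludes. All proofs are in the appendix.

## II. Model and Measures

### A. Basic Model

**Network Model:** There are $m\ge2$ links, and link $e$ has capacity $c_e>0$. A route is a nonempty set of links. We measure the rate on a route $R$ as a fraction $d\in[0,1]$ of its bottleneck capacity $c_R=\min_{e\in R}c_e$. The *usage vector* $w\in[0,1]^m$ of $R$ has $w_e=c_R/c_e$ for $e\in R$ and $w_e=0$ elsewhere. Rates $d_j$ on routes with usage vectors $w_j$ are *feasible* if every coordinate of the load $\sum_j d_jw_j$ is at most 1.

**Utility Model:** The benign users are $\mathcal A_1,\dots,\mathcal A_N$. User $\mathcal A_i$ has a fixed route and a utility function $U_i$ on $[0,1]$. This function is continuous, nondecreasing and concave, with $U_i(0)=0$. His net utility is $U_i(d_i)$ minus his payment. As in [4], [5], the misbehaving user $\mathcal A_0$ minimizes the cost

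$$\theta\sum_{i=1}^N U_i(d_i)+(\text{his own payment}).$$

The functions $U_i$ are drawn independently from finitely supported distributions, and only $\mathcal A_i$ sees $U_i$. An *instance* consists of the benign users' names, routes and distributions. All users know the instance, but the operator does not. Complete information, as in [5], is the case of one-point distributions.

**Game Model:** An *entry* consists of a name, a route and a message. A benign user either submits one entry, with his own name and route, or abstains at no cost. The misbehaving user submits any finite set of entries, on any routes, under names not held by benign users. All users move simultaneously. A mechanism maps the entries to feasible rates and nonnegative payments. It may be randomized, may treat names differently, and may depend on the network and on $\theta$.

**Definition 1** *(Mechanisms).* A mechanism is *all-pay* if the payment of each entry is determined by that entry alone. Its message space is arbitrary.

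A mechanism is *truthful* if its messages are utility functions and, whatever the other entries are, a true report maximizes a benign user's expected net utility and makes it nonnegative. Its payments may depend on all the entries. In a truthful mechanism we take the benign users to report truthfully.

**Definition 2** *(Equilibrium).* An *$\varepsilon$-equilibrium* is a profile of independent mixed strategies in which, almost surely, each user's action is within $\varepsilon$ of a best response given his information. For $\varepsilon=0$ this is a Bayes–Nash equilibrium.

We allow $\varepsilon>0$ because Kelly-type payoffs are discontinuous at zero bids and the attacker's action space is not compact. The terms $o(1)$ and $O(\varepsilon)$ below refer to $\varepsilon\to0$ with the instance and $\theta$ fixed. They are uniform over equilibria and are absent at exact equilibria.

### B. Performance Measures

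We use the notation of [5]:

- $\mathcal U_{mal}$ is the expected total utility of the benign users.
- $\mathcal W_{mal}$ is the operator's expected revenue, including the payment of $\mathcal A_0$.
- $\mathcal U_{max}$ is the expectation of the largest feasible total utility of the benign users. We assume $\mathcal U_{max}>0$.

**Definition 3** *(Guarantee).* A mechanism *guarantees* $g$ at $(\theta,m)$ if two conditions hold for every network with $m$ links and every instance. First, $\varepsilon$-equilibria exist for all $\varepsilon>0$. Second, they all satisfy $\mathcal U_{mal}\ge g\,\mathcal U_{max}-o(1)$.

## III. Efficiency Loss of Benign Users

### A. Link-by-Link Pricing

In the network mechanism of [3], each link holds its own Kelly auction, and a user's rate is the least bandwidth he wins along his route. As a baseline, we record the familiar weakest-link effect (cf. [7]) in this setting.

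**Proposition 1** *(Link-by-Link Pricing).* Let $\theta>0$, and let one benign user with $U_1(d)=d$ use a path of $m$ unit-capacity links. Every $\varepsilon$-equilibrium of link-by-link pricing has $\mathcal U_{mal}/\mathcal U_{max}\le 4/(\theta m)+O(\varepsilon)$.

**Proof:** See the appendix. ∎

### B. Upper Bound for All-Pay and Truthful Mechanisms

Some dependence on $m$ remains however the mechanism is designed.

**Theorem 1** *(Upper Bound).* Let $\theta\ge1$ and $m\ge2$. There are a network with $m$ unit-capacity links and a finite family of instances with linear utilities that have the following property. For every all-pay or truthful mechanism, and every choice of one $\varepsilon$-equilibrium per instance, some instance satisfies

$$\frac{\mathcal U_{mal}}{\mathcal U_{max}}\le\min\left\{\frac4\theta,\ \frac{1700}{\sqrt{\theta\ln m}}\right\}+O(\varepsilon).$$

The network is a directed acyclic graph and the benign routes are paths in it.

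**Proof:** See the appendix. ∎

The two terms have different sources.

(1) *Imitation.* The attacker can replay the equilibrium behaviour of benign users who happen to be absent. Such users pay no more than their utility, so he can afford to imitate about $\theta$ groups of them. This gives the first term, already on one link with complete information.

(2) *Information rent.* When values are private and heavy-tailed, users pay only about $1/K$ of their utility, where $K$ is a parameter of the distribution. The attacker can then afford about $\theta K$ groups. On one link, competition within a group would remove this rent. In our network the routes within a group are disjoint, while different groups obstruct one another. The construction needs only $e^{O(\theta K^2)}$ links, which gives the second term.

## IV. Countermeasure

### A. The Smoothed Kelly Mechanism

We make two changes to proportional fairness. The first replaces the maximum link load by a smooth function. Put $p=2\ln m$ and

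$$G(a)=\frac1p\ln\sum_{e}\exp(pa_e),\qquad\text{so that}\qquad \max_e a_e\le G(a)\le\max_e a_e+\frac12. \tag{1}$$

Given finitely many bids $x_j>0$ with usage vectors $w_j$, the *smoothed market* solves

$$\max\ \sum_j x_j\ln d_j\qquad\text{subject to}\qquad G\Big(\sum_j d_jw_j\Big)\le1. \tag{2}$$

Let $a$ be the optimal load and $\nu$ the Lagrange multiplier. The *link prices* are $\lambda=\nu\nabla G(a)$. If there are no bids, we set $\lambda=0$.

The second change lets a bid be withdrawn early in return for a proportionally smaller payment.

> **Algorithm 1: Smoothed Kelly Mechanism (SKM)**
>
> 1. The message of entry $j$ is a bid $x_j>0$ and a duration $t_j\in(0,1]$. The entry pays $t_jx_j$.
> 2. For each $s\in(0,1]$, let $\lambda(s)$ be the link prices of the smoothed market formed by the entries with $t_j\ge s$.
> 3. Set $\bar\lambda=\int_0^1\lambda(s)\,ds$.
> 4. An entry with $t_j=1$ receives the rate $D_j=x_j/(\bar\lambda\cdot w_j)$. Every other entry receives nothing.

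SKM is all-pay and ignores names. It uses neither $\theta$ nor the distributions. It solves one convex program for each distinct duration, and the appendix shows that its rates are feasible.

For a benign user, a duration below 1 is strictly dominated by abstaining. We delete these actions, which leaves the exact equilibria unchanged. A benign action is then a single bid $x\ge0$, where $x=0$ means abstaining.

### B. Equilibrium and Lower Bounds

**Theorem 2** *(Existence).* For every instance, every $\theta\ge0$ and every $\varepsilon>0$, SKM has an $\varepsilon$-equilibrium.

**Theorem 3** *(Utility and Revenue).* In SKM, let $\mathcal A_0$ follow any strategy that has finite expected payment and is independent of the benign users' utilities and bids. If the benign users play $\varepsilon$-best responses in the sense of Definition 2, then

$$\mathcal U_{max}\le129\,\mathcal U_{mal}+1536\,\mathcal W_{mal}+614\sqrt{\mathcal U_{mal}\mathcal W_{mal}\ln m}+o(1).$$

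**Theorem 4** *(Equilibrium Revenue).* Every $\varepsilon$-equilibrium of SKM satisfies $\mathcal W_{mal}\le(1+\theta)\,\mathcal U_{mal}+o(1)$.

**Proofs:** See the appendix. ∎

Substituting Theorem 4 into Theorem 3 gives the lower bound.

**Corollary 1** *(Lower Bound).* For all $\theta\ge0$ and $m\ge2$, SKM guarantees

$$\frac{1}{1700\,\big(1+\theta+\sqrt{(1+\theta)\ln m}\big)}.$$

Together with Theorem 1, this gives the main result.

**Corollary 2** *(Optimal Robustness).* In the model of Section II, for all $\theta\ge1$ and $m\ge2$, the best guarantee of an all-pay mechanism is $\Theta\big(1/(\theta+\sqrt{\theta\log m})\big)$, with absolute constants. The same is true if truthful mechanisms are also admitted.

We make three observations.

(1) *Topology matters only against weaker attackers.* For $\theta\ge\ln m$, SKM keeps $\Omega(1/\theta)$ on every network, and this order is optimal already on one link. For fixed $\theta\ge1$, the optimal guarantee is of order $1/\sqrt{\log m}$.

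(2) *Role of smoothing.* A user can raise a small rate by about $1/\log m$ while the price he faces grows by only a constant factor. This forces users who value bandwidth and face low prices to bid in proportion to their marginal utility, up to a factor $O(\log m)$.

(3) *Role of durations.* The effect of lowering a set of bids can spread unpredictably along overlapping routes. Shortening all the attacker's durations by a factor $t$, in contrast, raises each benign rate by at most $1/t$. He therefore always has a slightly cheaper attack that is almost as effective, and this limits his spending at equilibrium.

## V. Related Work

*Bandwidth Allocation Games:* Program (2) is Kelly's network problem [1], [2] on a smaller feasible set. Bayesian efficiency bounds for one link appear in [8], [9]. With several resources and concave valuations, Bayesian equilibria of proportional allocation can be arbitrarily inefficient [10]. For packing programs, Dütting *et al.* [11] bound the price of anarchy of a winner-pays-bid mechanism linearly in the column sparsity, which here is the route length. None of these works has an attacker.

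*Attacks and False Names:* The closest works are [4] and [5]. The first bounds the damage to congestion pricing under three kinds of limits on the attacker, and lets him control his routes. The second treats one resource. Chakraborty *et al.* [12] price jobs at a server with the help of an estimate of the honest traffic. Work on false-name bidding [13], [14] concerns bidders who use extra identities to gain goods or lower their payments.

*Techniques:* Log-sum-exp smoothing and exponential link prices are standard in optimization [15], [16]. Case 2 in the proof of Theorem 3 follows the usual method of charging a user's value to the expected price he faces [8], [9]. The payment bound in Theorem 1 is Myerson's argument [17] for discrete values. The replay step resembles indistinguishability proofs in distributed computing [18]. The hard network is a random hitting set for combinatorial rectangles, an object studied in [19].

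*Brief Summary:* To our knowledge, earlier work analyses particular pricing rules against this attacker. We optimize over all all-pay and truthful mechanisms and obtain matching bounds in both $\theta$ and $m$.

## VI. Conclusion

With fixed routes, independent private utilities and one attacker with $\theta\ge1$, the best all-pay mechanism keeps $\Theta\big(1/(\theta+\sqrt{\theta\log m})\big)$ of the maximum utility. A smoothed Kelly mechanism attains this order. We have not tried to optimize the constants.

Three questions remain open. We do not determine the optimal order for $\theta<1$. The second term of Theorem 1 uses private values, so under complete information our bounds match only for $\theta=\Omega(\log m)$. Finally, the guarantee of SKM does not cover an attacker who observes utilities that the benign users hide from one another.

## Appendix: Proofs

### Proof of Proposition 1

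Write $\mathcal U=\mathcal U_{mal}$, and note that $\mathcal U_{max}=1$. The benign user can abstain, so his expected payment is at most $\mathcal U+\varepsilon$. On some link his expected bid is therefore at most $(\mathcal U+\varepsilon)/m$.

If $\mathcal A_0$ bids $2/m$ on that link alone, the expected benign rate is at most $(\mathcal U+\varepsilon)/2$. The equilibrium cost of $\mathcal A_0$ is at least $\theta\mathcal U$. Hence $\theta\mathcal U\le\theta(\mathcal U+\varepsilon)/2+2/m+\varepsilon$, which gives the claim. ∎

### Proof of Theorem 1

*Step 1: The replay attack.* Let $K\ge1$ be an integer and $h=\lceil\theta K/2\rceil$. Consider $h$ groups of users on one network, with disjoint sets of names. In instance $\ell$, the benign users are those of group $\ell$. Let $\mathcal U_\ell$ be their expected utility at the chosen $\varepsilon$-equilibrium.

In the *joint experiment*, all groups draw their utilities independently, and each group acts as in the equilibrium of its own instance. There are no other entries. Let $S_\ell$ and $X_\ell$ be the expected utility and payment of group $\ell$ in this experiment, and let $S=\sum_\ell S_\ell$.

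In instance $\ell$, the attacker can produce the joint experiment by simulating the other groups under their names. His equilibrium cost is at least $\theta\mathcal U_\ell$, so

$$\theta\,\mathcal U_\ell\le\theta S_\ell+\sum_{k\ne\ell}X_k+\varepsilon.$$

Summing over $\ell$ and using $h-1\le\theta K/2$ gives

$$\sum_\ell\mathcal U_\ell\le S+\frac K2\sum_\ell X_\ell+O(\varepsilon).$$

Put $T_\ell=\mathcal U_\ell$ for an all-pay mechanism and $T_\ell=S_\ell$ for a truthful one. Suppose that, for some $b\ge0$,

$$X_\ell\le T_\ell/K+b+O(\varepsilon)\quad\text{for all }\ell. \tag{3}$$

Then in both cases

$$\sum_\ell\mathcal U_\ell\le2S+Khb+O(\varepsilon). \tag{4}$$

For an all-pay mechanism, $X_\ell$ is also the payment of group $\ell$ in its own equilibrium, and we verify (3) from the incentives there. For a truthful mechanism, we verify (3) from the incentives in the joint experiment.

*Step 2: The bound $4/\theta$.* Take $K=1$. Let each group be one user with utility $U(d)=d$, all on the same link. Expected net utilities are at least $-\varepsilon$, so (3) holds with $b=0$. Also $S\le1$ and $\mathcal U_{max}=1$. By (4), some instance has ratio at most $2/h+O(\varepsilon)\le4/\theta+O(\varepsilon)$.

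*Step 3: Heavy-tailed values.* Now let $K\ge2$, and put

$$\beta=\frac{K-1}{2K-1},\qquad J=2Kh,\qquad n=h\,8^J.$$

Each group has $n$ users with utilities $vd$. The values $v$ are independent and lie in $\{1,2,4,\dots,2^J\}$, with $\Pr[v\ge2^j]=\beta^j$ for $0\le j\le J$. Write $f_j=\Pr[v=2^j]$. Since $2\beta=1-1/(2K-1)$,

$$f_J2^J=(2\beta)^J\le e^{-h},\qquad \mathbb E v=K\big(1-(2\beta)^J\big)+(2\beta)^J\ge K/2.$$

Fix a user. Let $y_j$ and $V_j$ be his expected rate and net utility at value $2^j$. The other entries are independent of his value, and he can imitate the next lower value. Hence $V_0\ge-\varepsilon$ and $V_{j+1}\ge V_j+2^jy_j-\varepsilon$.

For $j<J$ we have $\Pr[v>2^j]=\beta^{j+1}=(1-1/K)f_j$. Therefore

$$\sum_{j\le J}f_jV_j\ge\Big(1-\frac1K\Big)\sum_{j<J}f_j2^jy_j-(J+1)\varepsilon.$$

His expected utility is $\sum_{j\le J}f_j2^jy_j$. His expected payment is thus at most $1/K$ of his expected utility, plus $e^{-h}+(J+1)\varepsilon$. Since $e^{-h}\le1/h$, (3) holds with $b=n/h$.

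*Step 4: The network.* Let $q=4K$ and $\delta=e^{-hq}$. A *box* is a set $A_1\times\dots\times A_h\subseteq[n]^h$, and its volume is $\prod_\ell(|A_\ell|/n)$.

Draw $\lceil hn/\delta\rceil$ independent uniform points of $[n]^h$. They miss a given box of volume at least $\delta$ with probability at most $e^{-hn}$. There are at most $2^{hn}$ boxes, so some choice of points meets every such box. Add the $n$ diagonal points, and call the resulting set $H$. Then

$$|H|\le 3hn/\delta=3h^2\,8^{2Kh}e^{4Kh}\le e^{10Kh}\le e^{10\theta K^2}.$$

Each point $\xi\in H$ is a link of unit capacity. User $i$ of group $\ell$ has the nonempty route $\{\xi\in H:\xi_\ell=i\}$. Routes within a group are disjoint, so every instance has $\mathcal U_{max}=n\,\mathbb Ev\ge nK/2$.

To make the routes paths, represent the points of $H$ by vertex-disjoint directed edges, in any order. Add a unit-capacity connector from the head of each edge to the tail of every later one. A route visits its edges in order. A connector carries at most the load of the edge before it, so feasibility is unchanged. The graph is acyclic and has at most $|H|^2\le e^{20\theta K^2}$ links.

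*Step 5: Proving $S\le30nK$.* Let $(d_{\ell i})$ be any feasible rates for all $hn$ users. For $k\ge1$, let $n_k=\lceil ne^{-kq}\rceil$, and let $Q_\ell(k)$ be the $n_k$-th largest rate in group $\ell$.

Let $I$ be a set of at most $h/k$ groups. Form a box by taking the $n_k$ users with the largest rates in each coordinate $\ell\in I$, and all of $[n]$ in the other coordinates. Its volume is at least $\delta$, so it contains a link. The capacity of that link gives $\sum_{\ell\in I}Q_\ell(k)\le1$.

For $k\le h$, the groups can be partitioned into $\lceil h/\lfloor h/k\rfloor\rceil\le2k$ such sets. For $k>h$, we use $Q_\ell(k)\le1$. In both cases

$$\sum_\ell Q_\ell(k)\le2k.$$

Write $\|d_\ell\|_q=(\frac1n\sum_i d_{\ell i}^q)^{1/q}$. Rank the users of group $\ell$ by decreasing rate and split them into blocks. Block 1 holds ranks $n_1,\dots,n$, and block $k\ge2$ holds ranks $n_k,\dots,n_{k-1}-1$. Block $k$ has at most $ne^{-(k-1)q}$ users, each with rate at most $Q_\ell(k)$. By the triangle inequality,

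$$\sum_\ell\|d_\ell\|_q\le\sum_{k\ge1}e^{-(k-1)}\sum_\ell Q_\ell(k)\le\sum_{k\ge1}2k\,e^{-(k-1)}<6.$$

Let $r=q/(q-1)$ and $M_\ell=\frac1n\sum_i v_{\ell i}^r\ge1$. Hölder's inequality gives

$$\sum_{\ell,i}v_{\ell i}d_{\ell i}\le n\sum_\ell M_\ell^{1/r}\|d_\ell\|_q\le6n\max_\ell M_\ell .$$

Next, $2^r\beta\le\exp\big(-\frac1{2K}+\frac{\ln2}{4K-1}\big)\le e^{-1/(4K)}$. Hence $\mathbb EM_\ell\le\sum_{j\ge0}(2^r\beta)^j\le4K+1$. Since $2r\le3$, we also have $\operatorname{Var}M_\ell\le8^J/n=1/h$. Thus

$$\mathbb E\max_\ell M_\ell\le4K+1+\Big(\sum_\ell\operatorname{Var}M_\ell\Big)^{1/2}\le5K,$$

and $S\le30nK$.

*Step 6: Choosing $K$.* By (4), $\sum_\ell\mathcal U_\ell\le61nK+O(\varepsilon)$. So some instance has ratio at most $122/h+O(\varepsilon)\le244/(\theta K)+O(\varepsilon)$.

Take $K=\lfloor\sqrt{\ln m/(20\theta)}\rfloor$. If $K\ge2$, the network has at most $m$ links, and $K\ge\frac23\sqrt{\ln m/(20\theta)}$. This gives $244/(\theta K)\le1700/\sqrt{\theta\ln m}$. If $K<2$, then $\ln m<80\theta$, and $4/\theta$ is the smaller term in the theorem.

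We use the family of Step 2 when $4/\theta$ is the smaller term, and the family of Steps 3–5 otherwise. Unused links are added to reach exactly $m$. ∎

### Properties of the Smoothed Market

The function $G$ is smooth and convex, and $G(0)=1/2$. So (2) has a unique solution, its constraint is tight, and the KKT conditions hold. Let $z=\sum_jx_j$ and $\sigma=\nabla G(a)$. The vector $\sigma$ is a probability vector with $\sigma_e\propto\exp(pa_e)$. The KKT conditions give

$$x_j=d_j\,(\lambda\cdot w_j),\qquad\text{and hence}\qquad\lambda\cdot a=z. \tag{5}$$

We have $\sigma\cdot a=G(a)+\frac1p\sum_e\sigma_e\ln\sigma_e\in[\frac12,1]$. Therefore

$$z\le\nu=\|\lambda\|_1\le2z. \tag{6}$$

Convexity gives $\sigma\cdot(\hat a-a)\le G(\hat a)-1$ for every $\hat a$. Therefore

$$\lambda\cdot\hat a\le z\quad\text{whenever }G(\hat a)\le1. \tag{7}$$

In SKM, let $d_j(s)$ be the market rate of entry $j$ at time $s$. If $t_j=1$, then (5) gives $1/D_j=\int_0^1ds/d_j(s)$, and so $D_j\le\int_0^1d_j(s)\,ds$. The market rates are feasible at each time by (1), so the rates of SKM are feasible. By (6),

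$$\|\bar\lambda\|_1\le2\times(\text{total payment}). \tag{8}$$

Set $\tau=1/(16p)$ and $\kappa=\tau/4=1/(128\ln m)$. Since $p>1$, we have $\tau<1/16$.

**Lemma 1** *(Price Stability).* In the smoothed market, fix all bids except that of one user with usage vector $w$. Let $d$ and $\pi=\lambda\cdot w$ be his rate and price when he bids $x\ge0$. If $x=0$, he is absent and $d=0$. Define $d'$ and $\pi'$ likewise for a bid $x'>0$.

(i) If $x'\ge x$, then $d'\ge d$.

(ii) If $d'\le\min\{d+\tau,1/8\}$, then $\pi'\le12\pi$.

**Proof:** Let $B$ be the sum of the other bids. If $B=0$, then $G(d'w)=1$. So $d'$ does not depend on $x'$ and is at least $1/2$, and both claims hold.

Let $B>0$. Then $\pi,\pi'>0$, $x=\pi d$ and $x'=\pi'd'$. Let $d_j$ and $d'_j$ be the other users' rates in the two markets, and put

$$A=\sum_jx_j\frac{d_j'}{d_j},\qquad A'=\sum_jx_j\frac{d_j}{d_j'},\qquad\text{so that}\qquad A+A'\ge2B.$$

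Apply (7) to each price vector and the load of the other market. By (5),

$$A\le B-\pi(d'-d),\qquad A'\le B+\pi'(d'-d). \tag{9}$$

Adding these gives $(\pi'-\pi)(d'-d)\ge0$. If $d'<d$, then $\pi'\le\pi$ and hence $x'<x$. This proves (i), and it proves (ii) when $d'<d$.

It remains to treat $d\le d'\le\min\{d+\tau,1/8\}$. By (9), $A\le B$, so $A'\ge B$. Let $a$, $\sigma$ and $\nu$ belong to the market with bid $x$, and put $\alpha=12\tau\,\sigma\cdot w<1$. Since $2p\tau=1/8$,

$$G(a+2\tau w)=1+\frac1p\ln\sum_e\sigma_e\exp(2p\tau w_e)\le1+3\tau\,\sigma\cdot w=1+\frac\alpha4.$$

By (1), $G((d+2\tau)w)\le3/4$. Now give the user the rate $d+2\tau$ and scale the other rates by $1-\alpha$. The resulting load is

$$\hat a=(1-\alpha)(a-dw)+(d+2\tau)w=(1-\alpha)(a+2\tau w)+\alpha(d+2\tau)w.$$

Convexity gives $G(\hat a)\le(1-\alpha)(1+\alpha/4)+3\alpha/4\le1$. Applying (7) to $\hat a$ in the market with bid $x'$ gives

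$$(1-\alpha)A'+\pi'(d+2\tau)\le B+\pi'd'.$$

Since $A'\ge B$ and $d'\le d+\tau$, it follows that $\pi'\tau\le\alpha B=12\tau B\,\sigma\cdot w$. Finally, $B\le\nu$ by (6), so $\pi'\le12\nu\,\sigma\cdot w=12\pi$. ∎

**Lemma 2** *(Deviations in SKM).* Fix all entries except that of one benign user with usage vector $w$. Let $D(x)$ and $\Pi(x)=\bar\lambda\cdot w$ be his rate and price when he bids $x\ge0$.

(a) $D$ is nondecreasing.

(b) If $0<\rho\le\kappa$, $x'>0$, and $x'\ge48\rho\,\Pi(x)$ for some $x\ge0$, then $D(x')\ge2\rho$.

(c) If $\kappa\le D(x)\le1/32$, then $D(24x)\ge D(x)+\kappa/4$.

**Proof:** We apply Lemma 1 at each time $s$. For a positive bid, $D$ is the harmonic mean of the market rates, so (a) follows from (i).

For (b), at each time either $d'>\tau$, or (ii) gives $1/d'=\pi'/x'\le12\pi/x'$. Integrating over time,

$$\frac1{D(x')}\le\frac1\tau+\frac{12\,\Pi(x)}{x'}\le\frac1{4\rho}+\frac1{4\rho}.$$

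For (c), let $x'=24x$, $D=D(x)$ and $\gamma=\kappa/D\le1$. We claim that $d'\ge(1+\gamma)d$ at every time with $d\le2D$. Otherwise,

$$d'<(1+\gamma)d\le\min\{d+2\kappa,2d\}\le\min\{d+\tau,1/8\}.$$

Then (ii) gives $d'=24x/\pi'\ge2d$, a contradiction.

The times with $d>2D$ contribute at most $1/(2D)$ to $\int_0^1ds/d=1/D$. The times covered by the claim therefore contribute at least $1/(2D)$. Using (i) at the other times,

$$\frac1{D(24x)}\le\frac1D-\frac{\gamma}{1+\gamma}\cdot\frac1{2D}\le\frac{1-\gamma/4}{D}.$$

Thus $D(24x)\ge(1+\gamma/4)D=D+\kappa/4$. ∎

### Proof of Theorem 2

Let $M$ bound every possible $U_i(1)$. Restrict the benign bids to the multiples of $\varepsilon$ in $[0,M+\varepsilon]$. A bid above $M$ is worse than abstaining. By Lemma 2(a), rounding any other bid up to this grid loses at most $\varepsilon$.

For $\mathcal A_0$, paying more than $\theta NM$ is worse than abstaining. Each remaining action defines a vector of costs, indexed by the finitely many profiles of benign utilities and grid bids. These vectors form a bounded set. So we can choose finitely many actions whose vectors approximate all of them within $\varepsilon$ in the maximum norm.

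The resulting finite Bayesian game has an equilibrium by Nash's theorem. This is an $\varepsilon$-equilibrium of the full game. ∎

### Proof of Theorem 3

An exact best response is an $\varepsilon$-best response for every $\varepsilon>0$. We may therefore assume $0<\eta:=\sqrt\varepsilon\le\kappa$.

Let $x_i$, $D_i$ and $\Pi_i=\bar\lambda\cdot w_i$ be the realized bid, rate and price of $\mathcal A_i$. Let $\Lambda_i=\mathbb E\,\Pi_i$, which is finite by (8). Let $(d_i^\circ)$ be an optimal feasible allocation for the realized utilities.

*Step 1: Bounding one user's marginal utility.* Condition on $U_i=u$ and on a bid $x_i=x$ that is an $\varepsilon$-best response for $u$. By independence, this does not change the distribution of the other entries. Let $Y=D(x)$ be the user's random rate, and let $\bar u=\mathbb E\,u(Y)$.

Let $\mu_0$ be the least number with $\Pr[Y\le\mu_0]\ge3/4$. Then $\Pr[Y\ge\mu_0]\ge1/4$, so $u(\mu_0)\le4\bar u$. Put $\mu=\max\{\mu_0,\eta\}$.

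*Case 1: $\mu>1/32$.* Here $\mu=\mu_0$, and concavity gives $u(1)\le32u(\mu_0)\le128\bar u$.

In the other two cases $\mu\le1/32$. Let $v$ be the left derivative of $u$ at $2\mu$. Then $u$ has slope at least $v$ on $[0,2\mu]$, and for all $d\in[0,1]$,

$$u(d)\le u(2\mu)+vd\le8\bar u+2u(\eta)+vd. \tag{10}$$

*Case 2: $\mu\le1/32$ and $\Pr[Y\le\kappa]\ge1/2$.* Put $\rho=\min\{\mu,\kappa\}\ge\eta$, so that $\Pr[Y\le\rho]\ge1/2$. Let $\tilde x$ be an independent draw from the unconditional distribution of $x_i$. Then $\mathbb E\,\Pi(\tilde x)=\Lambda_i$, and Markov's inequality gives $\Pr[\Pi(\tilde x)\le4\Lambda_i]\ge3/4$.

Consider the deviation $x'=x+192\rho\Lambda_i+\varepsilon$. By Lemma 2(a), it never lowers the user's rate. With probability at least $1/4$, both $Y\le\rho$ and $\Pi(\tilde x)\le4\Lambda_i$ hold. In that event Lemma 2(b) gives $D(x')\ge2\rho$, and the user gains at least $v\rho$. Hence $v\rho/4\le192\rho\Lambda_i+2\varepsilon$, and so

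$$v\le768\Lambda_i+8\eta. \tag{11}$$

*Case 3: $\mu\le1/32$ and $\Pr[Y\le\kappa]<1/2$.* The event $\kappa<Y\le\mu$ has probability at least $1/4$. On this event, Lemma 2(c) shows that the bid $24x$ adds at least $\kappa/4$ to the rate. Since $Y+\kappa/4\le2\mu$, the user gains at least $v\kappa/4$. Elsewhere his rate does not fall. Hence $v\kappa/16\le23x+\varepsilon$, and so

$$v\le368\,x/\kappa+16\eta. \tag{12}$$

*Step 2: Summing over the users.* Fix $g\in(0,1]$ and consider Case 3. If $D_i\ge g$, concavity gives $U_i(d_i^\circ)\le U_i(D_i)/g$. If $D_i<g$, then $x_i=D_i\Pi_i\le g\Pi_i$, and we insert this in (12). Together with Case 1, (10) and (11), this shows that almost surely

$$U_i(d_i^\circ)\le128\,\mathbb E[U_i(D_i)\mid U_i,x_i]+\frac{U_i(D_i)}g+768\Lambda_id_i^\circ+\frac{368g}{\kappa}\Pi_id_i^\circ+2U_i(\eta)+16\eta.$$

The allocation $d^\circ$ is feasible, so in every realization

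$$\sum_i\Pi_id_i^\circ\le\|\bar\lambda\|_1,\qquad\sum_i\Lambda_id_i^\circ\le\|\mathbb E\bar\lambda\|_1.$$

By (8), each right-hand side has expectation at most $2\mathcal W_{mal}$. Summing over $i$ and taking expectations gives

$$\mathcal U_{max}\le128\,\mathcal U_{mal}+1536\,\mathcal W_{mal}+\frac{\mathcal U_{mal}}g+94208\,g\,\mathcal W_{mal}\ln m+\sum_i\big(2\,\mathbb EU_i(\eta)+16\eta\big).$$

The last sum is $o(1)$ and does not depend on $g$. For $A,B\ge0$ we have $\inf_{0<g\le1}(A/g+Bg)\le A+2\sqrt{AB}$. Since $2\sqrt{94208}<614$, the theorem follows. ∎

### Proof of Theorem 4

Each benign user can abstain, so the benign users pay at most $\mathcal U_{mal}+N\varepsilon$ in expectation. Let $X_0$ be the expected payment of $\mathcal A_0$. It is finite because he too can abstain.

Fix $t\in(0,1)$. Let $\mathcal A_0$ follow his equilibrium strategy with all his durations multiplied by $t$. His expected payment becomes $tX_0$.

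All benign entries have duration 1. So for $s\le t$, the new market at time $s$ is the old market at time $s/t$. Prices are nonnegative, so the new average price vector is at least

$$\int_0^t\lambda(s/t)\,ds=t\bar\lambda$$

in every coordinate. Each benign rate therefore grows by a factor of at most $1/t$. By concavity, so does each benign utility. The equilibrium condition gives

$$\theta\,\mathcal U_{mal}+X_0\le\frac{\theta\,\mathcal U_{mal}}t+tX_0+\varepsilon,\qquad\text{that is,}\qquad X_0\le\frac{\theta\,\mathcal U_{mal}}t+\frac{\varepsilon}{1-t}.$$

Take $t=1-\sqrt\varepsilon$, or let $t\to1$ if $\varepsilon=0$. Since $\mathcal U_{mal}\le\mathcal U_{max}$, this gives $X_0\le\theta\,\mathcal U_{mal}+o(1)$. Adding the benign payments completes the proof. ∎
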